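\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Proof of the Complexity Bounds for the AREA Algorithm\\ via Merging of Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the complexity theorem of Zheng and de Veciana
for their Alternating Reward-Entropy Ascent (AREA) algorithm. The algorithm alternately
fits a maximum causal entropy model of a human and optimizes a machine policy against it.
The theorem says that its steps take polynomial time and space when features and rewards
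are built from decomposable and path-based functions. We merge the histories that have
left all feature paths. This gives a small graph on which every feature is a sum of edge
weights and every iterate is a Markov policy. A dual update is then one backward and one
forward pass, and the machine step is the same backward pass with the roles exchanged. The
theorem follows by counting edges, and the time bound improves from quadratic to linear in
the length of the interaction. The argument also covers the modified algorithm used to
obtain convergence.
\end{abstract}

\section{Introduction}

A machine that interacts with a person over many rounds needs both a model of that person
and a policy of its own. Zheng and de Veciana \cite{ZdV19} proposed to obtain the two in
alternation, each from an optimization problem involving causal entropy. To show that
their AREA algorithm can be run efficiently, one has to deal with two difficulties.

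\emph{Dependence on history.}
Both problems range over policies that may use the entire past, and the number of possible
pasts is exponential in the number $T$ of rounds. A feature that tests for one complete
path really does create such long dependencies.

\emph{Feedback between the two problems.}
The solution of each problem becomes the environment of the next. A compact representation
is therefore useful only if it survives any number of alternations.

Theorem 5 of \cite{ZdV19} gives polynomial bounds for decomposable and path-based
features. Its proof first analyzes purely decomposable features. It then splits the
backward recursion according to whether each party stays on a feature path. Finally, it
computes moments by conditioning on the stopping time at which the interaction leaves all
of these paths.

\emph{Contributions.}
We replace these three stages by one definition, the state map \eqref{eq:state}, and a
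count of its edges. Histories on and off the feature paths are handled by the same
recursion, and so are the human and the machine. There is no preliminary special case and
no stopping time. With $K\ge1$ paths, action sets $\cH$ and $\cM$, and the accounting of
\cite{ZdV19}, the time for a dual update drops from $O(KT\max(T,|\cH||\cM|))$ to
\[
O\bigl(KT(|\cH|+|\cM|)+T|\cH||\cM|\bigr).
\]
The recursions we use are standard, but we prove them. The only outside fact needed is
that the relative entropy $\KL(p\,\|\,q)$ is nonnegative and vanishes only for $p=q$. The
proofs are in the appendix, where Appendices \ref{app:lemmas} and \ref{app:complexity}
make up the whole proof of the complexity theorem.

\section{Problem Formulation}

We use the model of \cite{ZdV19}. In each round $t=1,\dots,T$ the machine picks
$m_t\in\cM$ and then the human picks $h_t\in\cH$, both sets being finite. We write a
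realization as a single word
\[
x=(x_1,\dots,x_{2T})=(m_1,h_1,\dots,m_T,h_T),
\]
and $X$ for the random realization. A \emph{history} is a prefix $x^k=(x_1,\dots,x_k)$
with $0\le k\le 2T$, and $ya$ is the history $y$ followed by the action $a$.

A \emph{policy} $\pi$ for either party gives a distribution $\pi(\cdot|y)$ at each history
$y$ where that party moves. It is \emph{positive} if none of these probabilities is zero.
Let $\pi[x]$ be the product of $\pi(x_k|x^{k-1})$ over that party's turns. For a human
policy $P$ and a machine policy $Q$, these products are the causally conditioned
distributions $P(h^T\|m^T)$ and $Q(m^T\|h^T)$. The joint law is $PQ(x)=P[x]Q[x]$, and the
two causal entropies are $E_{PQ}[-\log P[X]]$ and $E_{PQ}[-\log Q[X]]$.

\subsection{Human model estimation}

Let $\mathbf f$ and $\mathbf g$ be vectors of real functions of $x$, called features and
indexed by finite sets $\cF$ and $\cG$.

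\begin{definition}[Human estimation problem]
For given $Q$, $\mathbf c_f$ and $\mathbf c_g$, solve
\begin{equation}\label{eq:human}
\max_P\ \bigl\{E_{PQ}[-\log P[X]]\ :\ E_{PQ}[\mathbf f]=\mathbf c_f,\
E_{PQ}[\mathbf g]\ge\mathbf c_g\bigr\}.
\end{equation}
\end{definition}

For multipliers $\lambda=(\lambda_f,\lambda_g)$ with $\lambda_g\ge0$, put
$u_\lambda=\lambda_f\cdot\mathbf f+\lambda_g\cdot\mathbf g$, and let $P_\lambda$ maximize
the Lagrangian
\[
E_{PQ}\bigl[u_\lambda(X)-\log P[X]\bigr]-\lambda_f\cdot\mathbf c_f-\lambda_g\cdot\mathbf c_g .
\]
A \emph{dual update} with step size $\eta$ computes $P_\lambda$ and takes the projected
subgradient step
\begin{equation}\label{eq:update}
\lambda_f\leftarrow\lambda_f-\eta\bigl(E_{P_\lambda Q}[\mathbf f]-\mathbf c_f\bigr),\qquad
\lambda_g\leftarrow\max\bigl\{0,\ \lambda_g-\eta\bigl(E_{P_\lambda Q}[\mathbf g]-\mathbf c_g\bigr)\bigr\}.
\end{equation}

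\subsection{Machine optimization}

\begin{definition}[Machine optimization problem]
For a given $P$, reward function $r$ and weight $\gamma>0$, solve
\begin{equation}\label{eq:machine}
\max_Q\ J(P,Q),\qquad J(P,Q):=E_{PQ}\bigl[\gamma r(X)-\log Q[X]\bigr].
\end{equation}
\end{definition}

\subsection{The AREA algorithm}

Starting from $\hat Q^{(0)}$, AREA obtains $\hat P^{(n)}$ from \eqref{eq:human} with
$Q=\hat Q^{(n)}$, where $\mathbf c_f$ holds the moments observed under that policy. It then
obtains $\hat Q^{(n+1)}$ from \eqref{eq:machine} with $P=\hat P^{(n)}$. The estimate
$\hat P^{(n)}$ may be $P_\lambda$ for the final multipliers, optimal or not. It may also be
an exact solution of \eqref{eq:human} for which no optimal multipliers exist. Our
complexity bounds cover both cases.

\section{Related Work}

\emph{Maximum causal entropy:}
The backward recursion of Lemma \ref{lem:backward}, and its use with a forward pass to
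compute moments, are due to Ziebart, Bagnell and Dey \cite{ZBD10,ZBD13}. A derivation from
first-order optimality conditions can be found in \cite{GT22}. We verify the recursion by
a relative entropy identity that is known for regularized Markov decision processes, see,
e.g., \cite[Corollary 1]{OD22}. The telescoping sum behind it is that of potential-based
reward shaping \cite{NHR99}. Lemma \ref{lem:exact} uses the construction of Derman and
Strauch \cite{DS66}, which replaces a policy by a Markov one with the same state-action
probabilities.

\emph{Compressing histories:}
Adding state to make a history-dependent reward Markov is a classical device \cite{BBG96}.
Prefixes of patterns serve as states in inference for conditional random fields
\cite{YLCW09,TK13}. Closest in method is the work of Vazquez-Chanlatte and Seshia
\cite{VS20}, who run the causal entropy recursion on a reduced decision diagram of the tree
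of histories. They treat a Boolean specification in a fixed environment. Here the features
are real-valued and the environment changes at each alternation, but the graph can be
written down directly, with no reduction procedure. The proof in \cite{ZdV19} already
observes that the prefixes of the feature paths form a tree, and that the model is Markov
outside it. Our simplification is to make that outside part a few more vertices of the
same graph, shared by both parties and by all iterations.

\section{Solution to AREA's Two Problems}

\begin{definition}
A \emph{state map} $\sigma$ assigns a state to each history, so that
$\sigma(y)=\sigma(y')$ implies that $y$ and $y'$ have equal length and that
$\sigma(ya)=\sigma(y'a)$ for every available action $a$.
\end{definition}

If $s=\sigma(y)$, we write $sa=\sigma(ya)$ and call $(s,a)$ an \emph{edge} from $s$ to
$sa$. The edges form a layered graph whose root $s_0$ is the state of the empty history.
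Let $N$ be their number, and let $S_k=\sigma(X^k)$.

\begin{definition}
A policy is \emph{local} if $\pi(\cdot|y)$ depends only on $\sigma(y)$. A function $u$ is
\emph{local}, with edge weights $w$, if
$u(x)=\sum_{k=1}^{2T}w(\sigma(x^{k-1}),x_k)$ for all $x$.
\end{definition}

Each is stored as at most one number per edge. Linear combinations of local functions are
local.

\subsection{Optimal policies}

Finding $P_\lambda$ and solving \eqref{eq:machine} are the same task: one party maximizes
its causal entropy plus an expected payoff, while the other party's policy is fixed.

\begin{lemma}[Backward pass]\label{lem:backward}
Call one party the optimizer, and let the other follow a local policy $\rho$. Let $u$ be
local with weights $w$. Set $V=0$ on the last layer and
\begin{equation}\label{eq:backward}
V(s)=\begin{cases}
\log\sum_a e^{w(s,a)+V(sa)} & \text{if the optimizer moves at } s,\\[2pt]
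\sum_a\rho(a|s)\bigl(w(s,a)+V(sa)\bigr) & \text{otherwise.}
\end{cases}
\end{equation}
Then $\pi^*(a|s)=e^{w(s,a)+V(sa)-V(s)}$ is a positive local policy for the optimizer,
computable in $O(N)$ time and space. It maximizes $E_{\pi\rho}[u(X)-\log\pi[X]]$ over all
policies $\pi$, local or not, and the maximum is $V(s_0)$. If $\rho$ is positive, $\pi^*$
is the only maximizer.
\end{lemma}

\subsection{Moments and exact estimates}

Let $\mu(s)$ and $\mu(s,a)$ be the probabilities under $PQ$ that the interaction visits
the state $s$ and uses the edge $(s,a)$, respectively. By linearity, a local function $u$
with weights $w$ has mean
\begin{equation}\label{eq:mean}
E_{PQ}[u]=\sum_{(s,a)}\mu(s,a)\,w(s,a).
\end{equation}

\begin{lemma}[Forward pass]\label{lem:forward}
If $P$ and $Q$ are local, $\mu$ can be computed in $O(N)$ time and space.
\end{lemma}

The next lemma is needed only for an exact estimate that is not of the form $P_\lambda$, as
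when a feature path is required to have probability zero. This case is not treated
in \cite{ZdV19}.

\begin{lemma}\label{lem:exact}
Let $Q$ be positive and local, and let all features be local. If $P$ solves
\eqref{eq:human}, there is a local policy $P'$ with $P'[x]=P[x]$ for all $x$.
\end{lemma}

The two policies can differ only after a human action of probability zero, where
\eqref{eq:human} does not determine the estimate. We always represent an exact estimate by
$P'$.

\section{Complexity of AREA}

\begin{definition}
A function $f$ is \emph{decomposable} if $f(x)=\sum_{t=1}^Tf_t(h_t,m_t)$. It is
\emph{path-based} if $f(x)=c\,\mathbf 1_{\{x=\bar x\}}$ for a constant $c$ and a
realization $\bar x$, called its path.
\end{definition}

A decomposable function is given by its table of $T|\cH||\cM|$ values, and a path-based
function by $c$ and $\bar x$. Time counts arithmetic operations, exponentials, logarithms
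and table look-ups. Space counts stored numbers.

\begin{theorem}\label{thm:complexity}
Let $r$ be the sum of a decomposable function and a family $\cR_p$ of path-based
functions. Let $\cF=\cF_p\cup\cF_d\cup\{r\}$ and $\cG=\cG_p\cup\cG_d$, where the
subscripts $p$ and $d$ mark path-based and decomposable features, and let $\hat Q^{(0)}$ be
uniform. Put
\[
K=|\cF_p|+|\cG_p|+|\cR_p|,\qquad D=|\cF_d|+|\cG_d|+1,
\]
\[
B=T\bigl((K+1)|\cM|+(K+|\cM|)|\cH|\bigr).
\]
Then, in every iteration of AREA:
\begin{enumerate}
\item[(i)] a dual update takes $O(B)$ scalar operations and $O(T|\cH||\cM|)$ inner
products, sums and scalings of vectors of length $D$, and its working space is $O(B)$
scalars and $O(1)$ such vectors;
\item[(ii)] the machine optimization problem is solved in $O(B)$ time and space.
\end{enumerate}
\end{theorem}

The proof, given in Appendix \ref{app:complexity}, applies the two passes to the following
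state map. Call a history \emph{listed} if it is a prefix of one of the $K$ paths, and set
\begin{equation}\label{eq:state}
\sigma(x^k)=\begin{cases}
x^k & \text{if $x^k$ is listed},\\
(*,k,x_k) & \text{if $x^k$ is unlisted and $k$ is odd},\\
(*,k) & \text{if $x^k$ is unlisted and $k$ is even}.
\end{cases}
\end{equation}
In words, after leaving all the paths we remember only the time and any machine action
that is still awaiting a reply.

\emph{Remark:}
Theorem \ref{thm:complexity} contains Theorem 5 of \cite{ZdV19}. Under the same
hypotheses, that theorem gives time $O(KT\max(T,|\cH||\cM|))$ for a dual update. It gives
$O(KT|\cH||\cM|)$ for the space of a dual update and for the time and space of the machine
step. These bounds presuppose $K\ge1$, and they suppress $D$ by treating a feature vector
as a unit, see \cite[Appendix C]{ZdV19}. With that accounting, all four of our bounds are
$O(B)$, and $B\le4KT|\cH||\cM|$. If every scalar is counted, a dual update takes time
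$O(B+DT|\cH||\cM|)$ and working space $O(B+D)$. The extra terms are just the size of the
decomposable tables and the number of their multipliers.

\section{Convergence of AREA}

To obtain convergence, \cite{ZdV19} adds to the $n$th estimation problem, for $n\ge1$, the
constraint
\begin{equation}\label{eq:extra}
J(P,\hat Q^{(n)})\ge J(\hat P^{(n-1)},\hat Q^{(n)}).
\end{equation}
This is a moment inequality for the feature
$g^{(n)}(x)=\gamma r(x)-\log\hat Q^{(n)}[x]$. That feature need not be decomposable or
path-based, but in the setting of Theorem \ref{thm:complexity} it is local, which is all we
need.

\begin{theorem}\label{thm:convergence}
Consider AREA with the added constraint \eqref{eq:extra}.
\begin{enumerate}
\item[(i)] For arbitrary features and reward, if each estimate satisfies its constraints,
then $L^{(n)}=J(\hat P^{(n)},\hat Q^{(n)})$ is nondecreasing and bounded, and hence
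converges.
\item[(ii)] Under the hypotheses of Theorem \ref{thm:complexity}, the bounds of that
theorem still hold.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:convergence} for the proof. Part (i) is Theorem 7 of \cite{ZdV19},
and we use the same two inequalities. Part (ii) is asserted in the remark that follows it
there.

\emph{Remark:}
Feasibility is implicit in \cite{ZdV19}, since the iterates are otherwise undefined, and it
is not automatic. Take $T=1$, $\cH=\cM=\{0,1\}$, the single feature $r=h+m$, and a true
human who answers $h=1-m$. The observed mean reward is always $1$. A uniform
$\hat Q^{(0)}$ thus gives a uniform $\hat P^{(0)}$, and $\hat Q^{(1)}$ plays $1$ with
probability $q=e^\gamma/(1+e^\gamma)>1/2$. Now \eqref{eq:extra} requires $E[r]\ge q+1/2$,
while moment matching requires $E[r]=1$.

\section{Conclusions}

For decomposable and path-based features, all iterations of AREA take place on one fixed
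graph with at most $B$ edges, and each dual update or machine step traverses it a constant
number of times. This proves the complexity theorem of \cite{ZdV19} with bounds linear in
$T$, with or without the constraint added for convergence.

\appendix

\section{Proofs of Lemmas \ref{lem:backward}--\ref{lem:exact}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:backward}]
The first line of \eqref{eq:backward} makes $\pi^*(\cdot|s)$ sum to one. Computing $V$ and
$\pi^*$ from the last layer to the first costs $O(1)$ per edge.

Put $A_k=w(S_{k-1},X_k)+V(S_k)-V(S_{k-1})$, so that $\sum_{k=1}^{2T}A_k=u(X)-V(s_0)$. On
the optimizer's turns, $A_k=\log\pi^*(X_k|S_{k-1})$. On the other turns, $A_k$ has mean
zero given $X^{k-1}$, by the second line of \eqref{eq:backward}. Hence, for every policy
$\pi$,
\[
E_{\pi\rho}\bigl[u(X)-\log\pi[X]\bigr]
=V(s_0)-E_{\pi\rho}\Bigl[\log\frac{\pi[X]}{\pi^*[X]}\Bigr]
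=V(s_0)-\KL(\pi\rho\,\|\,\pi^*\rho).
\]
The maximum is therefore $V(s_0)$, attained exactly when $\pi\rho=\pi^*\rho$. If $\rho$ is
positive, every history has positive probability under $\pi^*\rho$, so this forces
$\pi=\pi^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:forward}]
Let $p(\cdot|s)$ be the policy of the party that moves at $s$. Then
\begin{equation}\label{eq:forward}
\mu(s_0)=1,\qquad \mu(s,a)=\mu(s)\,p(a|s),\qquad
\mu(s')=\sum_{(s,a):\,sa=s'}\mu(s,a)\quad(s'\ne s_0).
\end{equation}
These equations determine $\mu$ layer by layer, at cost $O(1)$ per edge.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exact}]
Take $\mu$ under $PQ$. At states where the human moves, set $P'(a|s)=\mu(s,a)/\mu(s)$, or
let $P'(\cdot|s)$ be uniform if $\mu(s)=0$. Since $Q$ is local, $\mu$ satisfies
\eqref{eq:forward} for the pair $P',Q$. Thus $P'Q$ and $PQ$ have the same edge
probabilities, and $P'$ is feasible by \eqref{eq:mean}. Also, $-\log P'[X]$ is a sum of
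edge weights that are finite wherever $\mu(s,a)>0$, so
\[
E_{P'Q}[-\log P'[X]]=E_{PQ}[-\log P'[X]]=E_{PQ}[-\log P[X]]+\KL(PQ\,\|\,P'Q).
\]
As $P$ is optimal, $PQ=P'Q$. Dividing by $Q[x]>0$ gives $P[x]=P'[x]$.
\end{proof}

\section{Proof of Theorem \ref{thm:complexity}}\label{app:complexity}

\emph{The graph has at most $B$ edges.}
Every extension of an unlisted history is unlisted, so \eqref{eq:state} is a state map.
Each of the $T$ layers where the machine moves has at most $K+1$ states, with $|\cM|$ edges
each. Each of the $T$ layers where the human moves has at most $K+|\cM|$ states, with
$|\cH|$ edges each. Hence $N\le B$. The graph is built once, in $O(B)$ time, by inserting
the $K$ paths into a prefix tree and directing all other edges to the starred states.

\emph{The features and the reward are local.}
A state where the human moves determines the round $t$ and the latest machine action $m$.
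So each human edge $(s,h)$ has a label $(t,h,m)$, and a decomposable $f$ is local with
weight $f_t(h,m)$ on that edge and zero on machine edges. A listed history shares its state
with no other history, so the last edge of one of the $K$ paths $\bar x$ is used if and
only if $x=\bar x$. Thus $c\,\mathbf 1_{\{x=\bar x\}}$ is local, with weight $c$ on that
edge and zero elsewhere. By linearity, $r$ and $u_\lambda$ are local.

\emph{The iterates are local.}
The uniform policy $\hat Q^{(0)}$ is positive and local. Suppose that $\hat Q^{(n)}$ is. By
Lemma \ref{lem:backward} with $\rho=\hat Q^{(n)}$ and $u=u_\lambda$, every $P_\lambda$ is
local. By Lemma \ref{lem:exact}, so is an exact estimate. In either case $\hat P^{(n)}$ is
local. Lemma \ref{lem:backward} with $\rho=\hat P^{(n)}$ and $u=\gamma r$ then gives a
positive local solution $\hat Q^{(n+1)}$ of \eqref{eq:machine}.

\emph{Cost.}
The machine step writes the weights of $\gamma r$ and makes one backward pass, in $O(B)$
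time and space. This proves (ii).

For a dual update, let $\phi_t(h,m)\in\mathbb R^D$ collect the table entries of the $D$
decomposable functions, and give every summand of $r$ the multiplier of $r$. The weights of
$u_\lambda$ require one inner product with $\phi_t(h,m)$ per label, one look-up per edge,
and $K$ additions for the paths. A backward pass gives $P_\lambda$ and a forward pass gives
$\mu$. One more sweep adds up the probabilities $\mu_t(h,m)$ of the edges with each label.
By \eqref{eq:mean}, the decomposable functions have mean vector
$\sum_{t,h,m}\mu_t(h,m)\phi_t(h,m)$, and each path-based function has mean $c\,\mu(e)$,
where $e$ is the last edge of its path. The mean of $r$ is the sum of the means of its
summands. This is all that \eqref{eq:update} needs. We have used $O(B)$ scalar operations
and $O(T|\cH||\cM|)$ vector operations, and stored $O(B)$ scalars and $O(1)$ vectors. This
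proves (i). \qed

\section{Proof of Theorem \ref{thm:convergence}}\label{app:convergence}

(i) By \eqref{eq:extra}, and then by the optimality of $\hat Q^{(n)}$ against
$\hat P^{(n-1)}$,
\[
L^{(n)}\ge J(\hat P^{(n-1)},\hat Q^{(n)})\ge J(\hat P^{(n-1)},\hat Q^{(n-1)})=L^{(n-1)}.
\]
Moreover, $J\le T\log|\cM|+\gamma\max_xr(x)$.

(ii) If $\hat Q^{(n)}$ is positive and local, then $g^{(n)}$ is local. Its weights are
those of $\gamma r$, plus $-\log\hat Q^{(n)}(a|s)$ on each machine edge $(s,a)$. The
induction in Appendix \ref{app:complexity} therefore goes through unchanged. Adding these
weights to $u_\lambda$ and evaluating their mean by \eqref{eq:mean} costs $O(B)$ per dual
update. The right side of \eqref{eq:extra} is the value $V(s_0)$ from the preceding machine
step. \qed

\end{document}
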